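\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\BL}{\mathsf{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\begin{document}
\title{Impulse Control with Joint Setup Costs:\\ Waiting Corridors and the Growth of the Optimal Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
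\maketitle

\begin{abstract}
We study the joint replenishment of $d\ge2$ items with nondegenerate Brownian demand, backlogging and discounting. An order incurs a major setup cost and a minor setup cost for each item in it. Holding/backorder costs are convex and Lipschitz, and each minor cost is assumed to exceed an explicit threshold, which is small when demand is not very volatile. The classical can-order policies give every item a must-order level. We prove that optimal policies typically do not. For almost every choice of setup costs, and for all items with at most one exception, the largest backlog up to time $T$ is almost surely of order $\sqrt{\log T}$, under every optimal policy and from every initial state. No can-order policy is then optimal. The conclusion holds for all items when the major cost is small and, for any fixed setup costs, on an open dense set of holding/backorder costs. The cause is a thin unbounded corridor in which the manager waits to learn whether a second item should join the order. For two items we obtain the exact constant in the growth law.
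\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns optimal ordering, under the discounted cost criterion, for $d\ge2$ items that share a setup cost. When nothing is ordered, the vector of inventory levels is
\begin{equation}\label{eq:X}
X(t)=x-\mu t+\sigma B(t),
\end{equation}
where $B$ is a standard $d$-dimensional Brownian motion. A policy $\phi=\{(\tau_n,\xi_n):n\ge1\}$ lists ordering times and order vectors, and produces the inventory process $Z(t)=X(t)+\sum_{\tau_n\le t}\xi_n$. An order $\xi\in\R^d_+\setminus\{0\}$ costs
\begin{equation}\label{eq:K}
K(\xi)=K_0+\sum_{i=1}^dK_i\ind_{\{\xi_i>0\}},
\end{equation}
where $K_0$ is the \emph{major} and $K_i$ the $i$th \emph{minor} setup cost. With holding/backorder cost $g(x)=\sum_ig_i(x_i)$ and discount rate $\beta$, the manager minimizes
\begin{equation}\label{eq:DC}
\DC(x,\phi)=\E_x\Big[\int_0^\infty e^{-\beta t}g(Z(t))\dd t+\sum_ne^{-\beta\tau_n}K(\xi_n)\Big].
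\end{equation}
This is the Brownian joint replenishment problem.

For one item with a constant setup cost, an $(s,S)$ policy is optimal; see \citet{Scarf}, \citet{Bather} and \citet{SulemA}. With Brownian demand this remains true for quantity-dependent setup costs under the average cost criterion \citep{HYZ}. Our starting point is the discounted problem with a two-step setup cost, studied by \citet{XYZ}. They show that an $(s,S)$ policy is optimal from all sufficiently high initial levels. For low levels they propose, in one of their two regimes, a policy that switches between the two setup costs. Its cost has a concave kink at the switch, and their lower bound theorem covers only policies that accumulate no local time there. With one item, an optimally run system that starts high enough never meets this kink. We show that with several items the kink is met again and again.

For several items without minor costs, optimal periodic-review policies are described by \citet{Johnson}, \citet{Kalin} and \citet{GS}. With minor costs, the standard class is the \emph{can-order} policies of \citet{Balintfy}; see also \citet{FGT}. An order is triggered when some item falls to its \emph{must-order level}, and it includes every item that is below its \emph{can-order level}. \citet{Ignall} showed by example, for Poisson demand, that such a policy need not be optimal. \citet{SulemB} solved the two-item problem with deterministic demand, where orders are placed on a single ordering boundary. According to the account in \citet{AEZ}, \citet{LS} extended her solution and found numerical evidence for a policy of the same type under diffusion demand. \citet{AEZ} compute policies in high dimension for Brownian demand without minor costs, and \citet{PS} survey the continuous-time theory. This leaves a basic question. \emph{Does an optimal policy for Brownian demand keep the backlog of each item bounded, as it does for one item?}

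The answer is typically no. Assume that the noise is nondegenerate, that each $g_i$ is convex and Lipschitz, and that each $K_i$ exceeds an explicit threshold (Assumptions \ref{ass:1} and \ref{ass:2}). For almost all setup costs, the largest backlog up to time $T$ grows like $\sqrt{\log T}$ for all items but at most one. It does so for all items if $K_0$ is small, or if $g$ lies in an open dense set. For two items, and for all data satisfying the assumptions, we prove that almost surely
\[
\frac{\sup_{t\le T}Z_1(t)^-}{\sqrt{\log T}}\longrightarrow\Big(\frac{J\,|\det\sigma|}{\pi p_1}\Big)^{1/2}.
\]
Here $p_1$ is the limiting unit backorder cost of item 1, and $J\ge0$ is the size of the largest kink in the cost of ordering item 1 at once, viewed as a function of the level of item 2.

The mechanism is simple. Suppose that item 1 has backlog $r$ and that item 2 is exactly at the level where the manager is indifferent about including it. Waiting for a time $t$ costs about $p_1rt$. At a concave kink, however, the information gained is worth a multiple of $\sqrt t$. So waiting is optimal in a corridor of width of order $1/r$, however large $r$ is. That concave kinks create waiting regions is known in optimal stopping \citep{BD,DMV}, and \citet{BG} found a new policy type of related form in a deterministic model with several suppliers.

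The work lies in three further steps. First, the kink must exist: the two choices could be tangent where they tie. We exclude this, outside exceptional data, by two arguments of Sard type. One of them rests on a maximum principle for the number of joint orders. Second, the corridor must be reachable, which we prove from monotonicity properties and a planar separation theorem. Third, we determine the width of the corridors and the probability of traversing them. Smoothness of the value function is a tool here; results of this kind are due to \citet{GW}, \citet{DGW} and \citet{Jain}. We include a short proof adapted to \eqref{eq:K}.

Section \ref{sec:model} gives the model and four preliminary lemmas, and Section \ref{sec:main} states the main results. Section \ref{sec:record} reduces the growth of the backlog to estimates for one order cycle. Section \ref{sec:proof} proves the theorems. Section \ref{sec:cond} examines the condition on the minor costs, Section \ref{sec:concl} concludes, and the appendix proves the preliminary lemmas.

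\section{Model formulation and preliminaries}\label{sec:model}

\subsection{Model formulation}

We use the augmented filtration of $B$. In an admissible policy, $0\le\tau_1\le\tau_2\le\cdots$ are stopping times with $\tau_n\to\infty$, and $\xi_n$ is $\mathcal F_{\tau_n}$-measurable. Let $V(x)=\inf_\phi\DC(x,\phi)$, $a=\sigma\sigma^\top$ and
\[
\Gamma f=\tfrac12\operatorname{tr}(aD^2f)-\mu\cdot\nabla f.
\]
We write $\Gamma_i$ for the generator of $X_i$, and $c,C$ for positive constants that may change from line to line.

\begin{assumption}\label{ass:1}
The numbers $\beta,K_0,\mu_1,\dots,\mu_d$ are positive and $a$ is positive definite. Each $g_i$ is convex and Lipschitz, with $g_i(0)=0<g_i(z)$ for $z\ne0$.
\end{assumption}

Put $p_i=-g_i'(-\infty)\in(0,\infty)$. The standard example is $g_i(z)=h_iz^++p_iz^-$. A proportional ordering cost $k\cdot\xi$ amounts to replacing $g_i(z)$ by $g_i(z)+\beta k_iz$, so it is covered whenever the new functions satisfy our assumptions. The distance between two cost functions is $\max_i\|g_i'-\tilde g_i'\|_\infty$.

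Let $\lambda_i^\pm=(\sqrt{\mu_i^2+2\beta a_{ii}}\pm\mu_i)/a_{ii}$ and
\[
G_i(z)=\frac2{a_{ii}}\int_0^\infty e^{-\lambda_i^+u}g_i'(z+u)\dd u.
\]
This function is bounded, Lipschitz and nondecreasing, and it is strictly increasing on $(-\infty,0]$. It has a unique zero $b_i$, and $b_i<0$. Define
\[
q_i(z)=\ind_{\{z>b_i\}}\int_{b_i}^ze^{-\lambda_i^-(z-y)}G_i(y)\dd y,\qquad \kappa_i=\int_{b_i}^0q_i(z)\dd z.
\]

\begin{assumption}\label{ass:2}
$K_i>\kappa_i$ for every $i$.
\end{assumption}

For the standard example it suffices that $K_i>h_i^3a_{ii}^2/(24p_i^2\mu_i^3)$; see Section \ref{sec:cond}. Both assumptions are in force throughout. We also need the positive numbers
\begin{equation}\label{eq:delta}
\delta_i=\sup_{\epsilon>0}\big\{K_i(1-e^{-\lambda_i^-\epsilon})-\Lip(G_i)\,\epsilon^3/6\big\},
\end{equation}
which do not depend on $K_0$.

\subsection{Preliminaries}

Let $MV(x)=\inf\{K(\xi)+V(x+\xi):\xi\in\R^d_+\setminus\{0\}\}$ and
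\[
\cO=\{V=MV\},\qquad \cC=\{V<MV\},\qquad \cK=\{MV-V\ge K_0\}.
\]
An order $\xi$ is \emph{optimal at $x$} if $V(x)=K(\xi)+V(x+\xi)$, and it \emph{lands} at $x+\xi$. The next four lemmas are proved in the appendix.

\begin{lemma}\label{lem:basic}
$(a)$ $V$ is Lipschitz and $C^1$, with $-C(1+|x|)I\le D^2V\le CI$ in the sense of distributions. Also $V\le MV$ and $\Gamma V-\beta V+g\ge0$ a.e. On $\cC$, $V$ is $C^2$ and $\Gamma V-\beta V+g=0$.

$(b)$ An optimal order exists at every point of $\cO$. It lands in $\cK$, whose distance from $\cO$ is at least $\rho:=K_0/(2\Lip V)$.

$(c)$ A policy of finite cost is optimal if and only if, almost surely, all its orders are optimal and it spends zero time in $\{\Gamma V-\beta V+g>0\}$. Placing an optimal order at each entrance to $\cO$ is an optimal policy. There is a constant $N$ such that $\E_x\sum_ne^{-\beta\tau_n}\le N$ for all $x$ and all optimal policies.
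\end{lemma}

The criterion in $(c)$ is pathwise. So after a stopping time, an optimal policy continues optimally from the state reached. We use this without further comment.

\begin{lemma}\label{lem:marg}
$(a)$ $\partial_iV(x)\to g_i'(\infty)/\beta$ as $x_i\to\infty$, uniformly in the other coordinates. In particular there is $R>\max_i|b_i|$ such that $\partial_iV>0$ on $\{x_i\ge R\}$ for every $i$.

$(b)$ If $\xi$ is optimal at $x$, then $\nabla V(x)=\nabla V(x+\xi)$. If also $\xi_i>0$, then $\partial_iV(x)=0$ and $x_i+\xi_i<R$.

$(c)$ $\partial_iV(x)\le q_i(x_i)$. If $x_i\le b_i$ and $\partial_iV(x)=0$, then every optimal policy orders item $i$ at once. Hence $\partial_iV<0$ on $\cC\cap\{x_i\le b_i\}$.

$(d)$ If $x_i\ge b_i$ and $u>0$, then $V(x)-V(x+ue_i)\le K_0+K_i-\delta_i$. Hence it is never optimal to order item $i$ alone when $x_i\ge b_i$.

$(e)$ $\beta V\ge g(b)$, where $b=(b_1,\dots,b_d)$.
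\end{lemma}

The cost of an immediate order that contains item $i$ is described by
\begin{equation}\label{eq:psi}
\psi_i(x)=\min\Big\{K_0+K_i+\sum_{j\ne i}K_j\ind_{\{y_j>x_j\}}+V(y):\ y_i\in\R,\ y_j\ge x_j\text{ for }j\ne i\Big\}.
\end{equation}
This is a Lipschitz function that does not depend on $x_i$. Let $Y_i(x)$ be the set of minimizers.

\begin{lemma}\label{lem:psi}
$(a)$ $Y_i(x)$ is a nonempty compact subset of $\cK$. Each $y\in Y_i(x)$ satisfies $b_i<y_i<R$, $y_j\le\max(x_j,R)$ for $j\ne i$, and
\begin{equation}\label{eq:super}
\psi_i(x+h)\le\psi_i(x)+\nabla V(y)\cdot h+C|h|^2\qquad(h\in\R^d).
\end{equation}
Moreover $\beta\psi_i(x)\le C+\sum_{j\ne i}g_j(x_j)$.

$(b)$ Let $x_i\le0$. Then $V(x)\le\psi_i(x)$, with equality if and only if some optimal order at $x$ contains item $i$. Such orders land in $Y_i(x)$.

$(c)$ If $x_i\le b_i$ and $V(x)=\psi_i(x)$, then every optimal policy orders item $i$ at once from each state $x-te_i$, $t\ge0$.
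\end{lemma}

Thus, below $b_i$, item $i$ has a reorder level that depends on the other items. The issue is whether this level can equal $-\infty$. We say that a state is at \emph{depth} $r$ for item $i$ if $x_i=-r$.

\begin{lemma}\label{lem:deep}
After enlarging $R$, there is $\Lambda\le R/2$ with the following properties.

$(a)$ From a state at depth $r\ge R$, with probability at least $1/2$, an optimal policy orders before time $1$ and before $X$ has moved a distance $\Lambda/r$.

$(b)$ $\cK\subset(-R,\infty)^d$. On $\{x_i\le-R\}$ every optimal order contains item $i$, so that $\cO=\{V=\psi_i\}$ there.

$(c)$ $0\le\psi_i-V\le C/r$ at depth $r\ge R+1$.
\end{lemma}

The proofs show that $N$, $R$ and the upper bound on $D^2V$ can be kept fixed under small changes of $g$ and of the setup costs.

\section{Main results}\label{sec:main}

Let $\BL_i(T)=\sup_{0\le t\le T}Z_i(t)^-$ be the largest backlog of item $i$ up to time $T$.

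\begin{definition}
The optimal backlog of item $i$ \emph{grows like $\sqrt{\log T}$} if there are constants $0<c\le C<\infty$ such that, for every initial state and every policy that is optimal for it, almost surely
\[
c\le\liminf_{T\to\infty}\frac{\BL_i(T)}{\sqrt{\log T}}\le\limsup_{T\to\infty}\frac{\BL_i(T)}{\sqrt{\log T}}\le C.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge2$, fix $\mu,\sigma,\beta$, and consider data satisfying Assumptions \ref{ass:1} and \ref{ass:2}.

$(a)$ Fix $g$. For Lebesgue almost every $(K_0,\dots,K_d)$, the optimal backlog grows like $\sqrt{\log T}$ for all items with at most one exception.

$(b)$ Fix $K_0,\dots,K_d$. For an open dense set of functions $g$, the optimal backlog of every item grows like $\sqrt{\log T}$.

$(c)$ If $K_0<\min_i\delta_i$, the optimal backlog of every item grows like $\sqrt{\log T}$.
\end{theorem}

Parts $(a)$ and $(c)$ apply to piecewise linear costs. When $K_0=0$ the items decouple and $(s,S)$ policies are optimal. So $(c)$ says that an arbitrarily small shared cost removes all their reorder points.

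\begin{corollary}
In each case of Theorem \ref{thm:main}, a policy that keeps all backlogs bounded is strictly suboptimal from every initial state. This includes every can-order policy, and every policy with must-order levels, however its order quantities depend on the state.
\end{corollary}

For two items we can say more. Write $\psi(z)=\psi_1(x_1,z)$. By \eqref{eq:super}, $\psi$ is semiconcave, so its derivative can only jump downward. Let
\[
J=\sup_{z\in\R}\big[\psi'(z-)-\psi'(z+)\big]\in[0,\infty).
\]

\begin{theorem}\label{thm:two}
Let $d=2$ and let Assumptions \ref{ass:1} and \ref{ass:2} hold.

$(a)$ Suppose that $\Delta:=\psi'(z-)-\psi'(z+)>0$ and $0<\omega<a_{22}\Delta/(4p_1)$. Then for some $r_0$ the corridor
\[
\{x:\ x_1\le-r_0,\ |x_2-z|\le\omega/|x_1|\}
\]
lies in the same connected component of $\cC$ as the quadrant $[0,\infty)^2$.

$(b)$ For every initial state and every policy that is optimal for it,
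\[
\lim_{T\to\infty}\frac{\BL_1(T)}{\sqrt{\log T}}=\Big(\frac{J\sqrt{\det a}}{\pi p_1}\Big)^{1/2}\quad\text{almost surely.}
\]
\end{theorem}

The same holds with the items interchanged. Theorem \ref{thm:main} gives conditions under which the limit is positive.

\section{From one order cycle to the largest backlog}\label{sec:record}

By Lemma \ref{lem:marg}$(b)$, the orthant $(R,\infty)^d$ lies in $\cC$.

\begin{proposition}\label{prop:record}
Fix an item $i$, a number $\gamma>0$, an initial state and an optimal policy.

$(a)$ Suppose that for all large $r$, from every point of $\cK$ and under every optimal policy, depth $r$ is reached before the first order with probability at most $e^{-\gamma r^2}$. Then $\limsup\BL_i(T)/\sqrt{\log T}\le\gamma^{-1/2}$ almost surely.

$(b)$ Suppose that for every compact $Q\subset(R,\infty)^d$, all large $r$ and all starting points in $Q$, the process $X$ reaches depth $r$ by time $r^3$ without leaving $\cC$ with probability at least $e^{-\gamma r^2}$. Then $\liminf\BL_i(T)/\sqrt{\log T}\ge\gamma^{-1/2}$ almost surely.
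\end{proposition}

\begin{proof}
$(a)$ Since $X_i\to-\infty$, repeated use of Lemma \ref{lem:deep}$(a)$ shows that every ordering time is finite. Each order lands in $\cK$. By Borel--Cantelli, the backlog between the $n$th and $(n+1)$th orders is eventually at most $\sqrt{(1+\epsilon)\log n/\gamma}$. The times between orders dominate independent exit times from a ball of radius $\rho$. Hence there are $O(T)$ orders by time $T$, and the claim follows.

$(b)$ An order raises an item to a level below $R$, so
\[
Z_j(t)\le\bar Z_j(t):=\max(x_j,R)+\sup_{s\le t}\big(X_j(t)-X_j(s)\big).
\]
Up to a constant, $\bar Z_j$ is a reflected Brownian motion with negative drift. By the ergodic theorem there is $R'\ge R$ such that, almost surely for large $T$, at least $T/2$ integers $n\le T$ satisfy $\max_j\bar Z_j(n)\le R'$. Call these integers good.

Start at a good time. By Lemma \ref{lem:deep}, with conditional probability at least $1/2$ the state is in $[-R,R'+1]^d$ at a stopping time at most one unit later. During the next unit of time, with a fixed positive probability, the increment of $X$ stays within distance $1$ of the path $t\mapsto(2R+2)t(1,\dots,1)$. Whatever optimal orders are placed, $Z$ is then in $Q=[R+1,R'+2R+5]^d$. No order is placed in $\cC$. So a trial begun at a good time reaches depth $r$ within time $r^3+2$ with conditional probability at least $ce^{-\gamma r^2}$.

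Take $T=2^k$ and $r=\sqrt{(1-\epsilon)\log T/\gamma}$. Run trials at successive good times that are at least $r^3+2$ apart. The first $m=\lfloor T/(2r^3+6)\rfloor$ trials all fail with probability at most $\exp(-cmT^{\epsilon-1})$, which is summable in $k$. For large $k$ they all start by time $T$. Thus $\BL_i(T+r^3+2)\ge r$ for all large $k$, and monotonicity of $\BL_i$ completes the proof.
\end{proof}

\section{Proof of main results}\label{sec:proof}

In Sections \ref{sec:corr}--\ref{sec:gap} we take $d=2$. An order is \emph{joint} if it contains both items and \emph{solo} otherwise. Put
\[
F(z)=\min_{y_1}V(y_1,z),\qquad \underline F(z)=\min_{t\ge z}F(t),\qquad H=F-\underline F-K_2.
\]
These functions are continuous, and $\psi=K_0+K_1+\min(F,K_2+\underline F)$. Write $Y(z)=Y_1(x_1,z)$. This set contains \emph{solo points} ($y_2=z$) exactly when $H(z)\le0$, and \emph{joint points} ($y_2>z$) exactly when $H(z)\ge0$. Joint points are local minima of $V$.

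Where $H>-K_2$, the function $\underline F$ is locally constant. On $(-\infty,b_2]$, $F$ is nonincreasing and $\underline F=\min V$, by Lemma \ref{lem:marg}$(c)$. Since $Y(z)\subset\cK$, Lemmas \ref{lem:deep}$(b)$ and \ref{lem:marg}$(a)$ give
\begin{equation}\label{eq:H}
H>0\ \text{ on }(-\infty,-R],\qquad H=-K_2\ \text{ on }[R,\infty).
\end{equation}
Let $\Sigma(z)=\{\partial_2V(y):y\in Y(z)\}$. In \eqref{eq:psi} we minimize, over a compact set of pairs $(y_1,y_2-z)$, a lower semicontinuous term plus a $C^1$ function. Therefore
\begin{equation}\label{eq:danskin}
\psi'(z-)=\max\Sigma(z),\qquad\psi'(z+)=\min\Sigma(z).
\end{equation}

\subsection{The corridors: proof of Theorem \ref{thm:two}$(a)$}\label{sec:corr}

\emph{Step 1: no order is optimal in $[0,\infty)^2\cup([b_1,0]\times[b_2,0])$.} Solo orders are excluded by Lemma \ref{lem:marg}$(d)$. Suppose that a joint order from $x$ to $y$ is optimal. Then $V\le K_0+K_1+K_2+V(y)=V(x)$ near $x$. Dynkin's formula on small balls and Lemma \ref{lem:basic}$(a)$ give $g(x)\ge\beta V(x)$. The point $y\in\cC$ is a local minimum, so $\beta V(y)-g(y)=\Gamma V(y)\ge0$. With Lemma \ref{lem:marg}$(e)$,
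\[
g(x)>\beta V(y)\ge\max(g(y),g(b)).
\]
But $g(x)\le g(y)$ if $x\ge0$, and $g(x)\le g(b)$ if $b\le x\le0$.

\emph{Step 2: the ray $(-\infty,-R]\times\{z\}$ is connected in $\cC$ to the quadrant.} A $C^1$ function cannot touch $\psi$ from below at a concave kink. By Lemma \ref{lem:psi}$(b)$, no optimal order on $(-\infty,0]\times\{z\}$ contains item 1. So the ray lies in $\cC$. If $z\ge b_2$, solo orders of item 2 are also excluded. The whole half-line then lies in $\cC$, and Step 1 finishes the argument.

Suppose that $z<b_2$. Since $\psi$ is locally constant where $H>0$, we have $H(z)\le0$. A solo point $y\in Y(z)$ has $\partial_2V(y)<0$ by Lemma \ref{lem:marg}$(c)$, so $F'(z+)<0$. As $H$ is nonincreasing up to $b_2$, it is negative on $(z,b_2]$. Hence no joint order is optimal in the rectangle $[-R,0]\times[z,b_2]$.

Let $E_i$ be the closed subset of the rectangle where a solo order of item $i$ is optimal. By Lemma \ref{lem:marg}$(b)$,$(c)$, $\partial_2V<0$ on $E_1$ and $\partial_2V=0$ on $E_2$, so these sets are disjoint. The bottom and right sides miss $E_1$. The left and top sides miss $E_2$. We now use the Phragm\'en--Brouwer property of the rectangle \citep[Chapter II]{Wilder}: if neither of two disjoint closed sets separates two given points, then their union does not. So $(-R,z)$ is joined to $(0,b_2)$ by a path in $\cC$, and Step 1 applies again.

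\emph{Step 3: the width.} Suppose that $x=(-r,z+t)\in\cO$ with $|t|\le\omega/r$ and $r$ large. Then $V(x)=\psi(z+t)$. Put $\ell=a_{22}\Delta/(4p_1r)$, and let $\eta$ be the exit time of $X_2$ from $(z-\ell,z+\ell)$. Brownian scaling gives
\[
\E\eta=\frac{\ell^2-t^2}{a_{22}}+O(r^{-3}),\qquad\E\eta^2=O(r^{-4}),\qquad\E\sup_{s\le\eta}|X(s)-x|^2=O(r^{-2}).
\]
We have $\Gamma V\ge-g$, $g(x)\le p_1r+C$ and $V(y)\le\psi(y_2)+Cy_1^+$. Also $\psi(z+u)=\psi(z)+mu-\frac\Delta2|u|+o(u)$ for some $m$. Dynkin's formula now yields
\begin{align*}
0&\le\E\int_0^\eta g(X(s))\dd s+\E V(X(\eta))-V(x)\\
&\le\frac{p_1r}{a_{22}}(\ell^2-t^2)-\frac\Delta2(\ell-|t|)+o(1/r)=-\frac{p_1r}{a_{22}}(\ell-|t|)^2+o(1/r).
\end{align*}
This is impossible for large $r$, because $\ell-|t|\ge c/r$. \qed

\subsection{The exact constant: proof of Theorem \ref{thm:two}$(b)$}

Write $\alpha=\sqrt{\det a}$ and $p=p_1$. Given a level $z$, use the coordinates
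\[
u=\frac{\sqrt{a_{22}}}{\alpha}\Big(-x_1+\frac{a_{12}}{a_{22}}(x_2-z)\Big),\qquad v=\frac{x_2-z}{\sqrt{a_{22}}}.
\]
In them $X$ is a standard planar Brownian motion with a constant drift $\tilde\mu$. If $h>0$ is harmonic in $(u,v)$, then
\[
\Gamma h^s=sh^{s-2}\Big(\frac{s-1}2|\nabla h|^2+h\,\tilde\mu\cdot\nabla h\Big).
\]
So for each $\epsilon\in(0,1)$ there is $L_\epsilon$ such that
\begin{equation}\label{eq:power}
|\nabla h|\ge L_\epsilon h\quad\Longrightarrow\quad\Gamma h^{1-\epsilon}\le0\ \text{ and }\ \Gamma h^{1+\epsilon}\ge h^{1+\epsilon}.
\end{equation}

\emph{Lower bound.} We may assume $J>0$. Take a kink $z$ of size $\Delta$ and a number $k>\pi\alpha p/(a_{22}\Delta)$. With $\zeta=u+\mathrm iv$, set
\[
\Omega=\{u>0,\ \operatorname{Re}\zeta^2>A,\ |\operatorname{Im}\zeta^2|<\pi/(2k)\},\qquad h=\operatorname{Re}\sinh\big(k(\zeta^2-A)\big).
\]
On $\Omega$ we have $|x_1|\,|x_2-z|\le\pi\alpha/(4k)+O(1/A)$. For large $A$, therefore, $\Omega$ lies in a corridor of part $(a)$. The function $h$ is positive and harmonic in $\Omega$ and vanishes on $\partial\Omega$. Also $|\nabla h|\ge2k\sqrt A\,h$, since $|\cosh w|\ge\sinh\operatorname{Re}w$. So \eqref{eq:power} applies for large $A$.

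Let $\tau$ be the first time at which $X$ leaves $\Omega$ or reaches depth $r$. Up to $\tau$, $e^{-t}h^{1+\epsilon}(X(t))$ is a bounded submartingale. At depth $r$ we have $h\le C\exp(ka_{22}r^2/\alpha^2)$. Uniformly over starting points in a fixed small ball in $\Omega$, it follows that
\[
\Prob\big(X_1(\tau)=-r,\ \tau\le r^3-1\big)\ge c\exp\big(-(1+\epsilon)ka_{22}r^2/\alpha^2\big)-e^{1-r^3}.
\]
By part $(a)$, from any compact $Q\subset(R,\infty)^2$ the process reaches this ball at time $1$, within $\cC$, with probability bounded below. So Proposition \ref{prop:record}$(b)$ applies to every $\gamma>\pi p/(\alpha\Delta)$. Now let $\Delta$ approach $J$.

\emph{Upper bound.} Fix $\epsilon\in(0,1)$. For large $r$ put $\nu=2(1-\epsilon)pr/a_{22}$. Let $\mathcal Z_r$ be the set where $t\mapsto\psi(t)+\nu t^2/2$ meets its convex envelope. We claim that
\begin{equation}\label{eq:wall}
V(-r,z)=\psi(z)\quad\text{for all }z\in\mathcal Z_r.
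\end{equation}
For such $z$, $\psi$ is differentiable at $z$. On the ball of radius $r^{-1/4}$ about $x^0=(-r,z)$, consider
\[
\varphi(x)=\psi(z)+\psi'(z)(x_2-z)-\tfrac\nu2(x_2-z)^2-|x-x^0|^2\le\psi(x_2)-|x-x^0|^2.
\]
By Lemma \ref{lem:deep}, $\varphi\le V$ on $\cO$, and also on the boundary of the ball, because $r^{-1/2}\gg1/r$. By Lemma \ref{lem:psi}$(a)$, $g-\beta\varphi\ge g_1(x_1)-C=pr+o(r)$. Also $\Gamma\varphi=-(1-\epsilon)pr+O(r^{3/4})$. These estimates are uniform in $z$, so $\Gamma\varphi-\beta\varphi+g>0$ for large $r$. Hence $\varphi-V$ has no positive maximum at a point of $\cC$. Thus $\varphi(x^0)\le V(x^0)$, which proves \eqref{eq:wall}.

Since $\psi$ is Lipschitz, each interval $(z',z'')$ complementary to $\mathcal Z_r$ is bounded. The common tangent at its ends gives
\[
\nu(z''-z')=\psi'(z')-\psi'(z'').
\]
In particular its length is $O(1/r)$. The function $\psi'$ has one-sided limits everywhere. It has limits at $\pm\infty$ as well, by \eqref{eq:H}, \eqref{eq:danskin} and Lemma \ref{lem:marg}$(a)$. So for large $r$ the right side is at most $J+\epsilon$ for all these intervals. By \eqref{eq:wall} and Lemma \ref{lem:psi}$(c)$, as long as an optimally controlled process stays at depth at least $r$ and does not order, it remains in one horizontal strip of width
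\[
w=\frac{a_{22}(J+\epsilon)}{2(1-\epsilon)pr}.
\]
Center the coordinates $(u,v)$ on this strip, and take $h=e^{ku}\cos kv$ with $k=(1-\epsilon)\pi\sqrt{a_{22}}/w$. In the strip, $\cos kv\ge c_\epsilon>0$ and $|\nabla h|\ge kh$. By \eqref{eq:power}, $h^{1-\epsilon}(X)$ is a supermartingale there. One unit of depth increases $u$ by $\sqrt{a_{22}}/\alpha+O(w)$. So the probability of moving from depth $r+1$ to depth $r+2$ within the strip is at most
\[
\varpi_r=C_\epsilon\exp\Big(-(1-\epsilon)^3\frac{2\pi pr}{\alpha(J+\epsilon)}\Big).
\]

Start in $\cK$, and let $P(r)$ be the probability of reaching depth $r$ before the first order. Split this first cycle into attempts. An attempt begins at depth $r+1$ and ends with an order, at depth $r$, or at depth $r+2$. By Lemma \ref{lem:deep}$(a)$, each attempt ends with an order with conditional probability at least $1/2$. The expected number of attempts is thus at most $2P(r+1)$, and $P(r+2)\le2\varpi_rP(r+1)$. Multiply these inequalities and let $\epsilon\downarrow0$. Then Proposition \ref{prop:record}$(a)$ applies to every $\gamma<\pi p/(\alpha J)$, and to every $\gamma$ if $J=0$. \qed

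\subsection{Existence of a kink}\label{sec:gap}

We need kinks that survive perturbation.

\begin{definition}
Item 1 \emph{has a gap} if $\Sigma(z)$ is not an interval for some $z$. A gap for item 2 is defined symmetrically.
\end{definition}

By \eqref{eq:danskin}, a gap implies $J>0$. If $H(z)=0$, then $0\in\Sigma(z)$, and the solo points of $Y(z)$ form a nonempty compact set. Hence
\begin{equation}\label{eq:crit}
\text{if $H(z)=0$ and no solo point of $Y(z)$ is a critical point of $V$, then item 1 has a gap.}
\end{equation}

\begin{lemma}\label{lem:stable}
Suppose that $\Sigma(z)$ is not an interval. Let $U_n\to V$ locally uniformly, where $U_n\in C^1(\R^2)$ and $D^2U_n\le CI$. Define $\psi^n,Y^n,\Sigma^n$ from $U_n$ by the same formulas, with setup costs converging to the given ones. Suppose that the sets $Y^n(t)$, $|t-z|\le1$, are nonempty and lie in one compact set. Then there are $z_n\to z$ such that $\Sigma^n(z_n)$ is not an interval for large $n$.
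\end{lemma}

\begin{proof}
Choose $m\notin\Sigma(z)$ with $\min\Sigma(z)<m<\max\Sigma(z)$. By \eqref{eq:danskin}, $\psi(t)-mt$ has a strict local maximum at $z$. Since $\psi^n\to\psi$ uniformly near $z$, the functions $\psi^n(t)-mt$ have local maxima $z_n\to z$. Thus $\min\Sigma^n(z_n)\le m\le\max\Sigma^n(z_n)$. Semiconcavity gives $\nabla U_n\to\nabla V$ locally uniformly. By lower semicontinuity of the setup cost, limit points of $Y^n(z_n)$ lie in $Y(z)$. So $m\notin\Sigma^n(z_n)$ for large $n$.
\end{proof}

If $g$ and the setup costs change by at most $\epsilon$, the cost of any policy changes by at most $C\epsilon(1+\DC)$. So $V$ depends continuously on these data, locally uniformly in $x$. By Lemma \ref{lem:stable}, having a gap is an open condition.

\begin{proposition}\label{prop:gap}
$(a)$ Fix $g$, $K_0+K_1$ and $K_0+K_2$. The set of values of $\theta=K_0+K_1+K_2$ for which neither item has a gap has Hausdorff dimension at most $1/2$.

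$(b)$ Fix the setup costs. The functions $g$ for which item 1 has a gap form an open dense set.

$(c)$ If $K_0<\delta_2$, then item 1 has a gap.
\end{proposition}

\begin{proof}[Proof of $(a)$]
Restrict $\theta$ to a compact interval on which the assumptions hold, and write $V^\theta$ for the value function. The cost of a policy is affine in $\theta$, and its slope is the expected discounted number of joint orders. So $V^\theta(y)$ is concave in $\theta$, with difference quotients in $[0,N]$. Discard the countably many $\theta$ at which $V^\theta(y)$ is not differentiable for some rational $y$.

Fix a remaining $\theta$. On each compact subset of $\cC^\theta$, the quotients
\[
W_{\theta',\theta''}=\frac{V^{\theta''}-V^{\theta'}}{\theta''-\theta'}
\]
solve $\Gamma W=\beta W$ when $\theta',\theta''$ are near $\theta$. They are bounded, hence equicontinuous. By concavity they converge at rational points as $\theta',\theta''\to\theta$. So they converge locally uniformly on $\cC^\theta$ to a continuous function $n$. Thus $n(y)=\partial_\theta V^\theta(y)$ is the expected discounted number of joint orders under any optimal policy from $y$.

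Let $\mathcal T$ consist of the joint points of all the sets $Y(z)$, together with their analogues for item 2. By \eqref{eq:H} and continuity of $H$, $\mathcal T$ is a nonempty compact subset of $\cK$. Every optimal joint order lands in $\mathcal T$, by Step 1 of Section \ref{sec:corr} and Lemma \ref{lem:psi}$(b)$. Let $y^*$ maximize $n$ on $\mathcal T$. If $\tau$ is the time of the first joint order from $y\in\cC^\theta$, then $\tau>0$ and
\begin{equation}\label{eq:max}
n(y)\le\E_y[e^{-\beta\tau}]\,(1+n(y^*))<1+n(y^*).
\end{equation}

By symmetry it suffices to treat those $\theta$ for which $y^*$ is a joint point of some $Y(z_0)$ and item 1 has no gap. Call them bad. We have $H(z_0)\ge0$ and $H(y_2^*)=-K_2$. So $H(z)=0$ for some $z\in[z_0,y_2^*)$, and $y^*\in Y(z)$. By \eqref{eq:crit}, there is a solo point $\hat y=(\hat y_1,z)$ with
\begin{equation}\label{eq:tie}
\nabla V^\theta(\hat y)=0,\qquad V^\theta(\hat y)-V^\theta(y^*)=K_2=\theta-(K_0+K_1).
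\end{equation}
By \eqref{eq:max}, there are a rational $\epsilon>0$, a rational interval $I\ni\theta$, and rational rectangles $Q\ni\hat y$ and $Q^*\ni y^*$, with $Q^*$ strictly above $Q$, such that
\begin{equation}\label{eq:class}
W_{\theta',\theta''}(y)-W_{\theta',\theta''}(\tilde y)\le1-\epsilon\qquad(\theta'<\theta''\text{ in }I,\ y\in Q,\ \tilde y\in Q^*).
\end{equation}
This sorts the bad values into countably many classes, indexed by $(\epsilon,I,Q,Q^*)$.

Take $\theta'<\theta''$ in one class, and mark their points with primes. Put $y=(\hat y_1',z'')\in Q$. Minimality of $\hat y''$ on its line, semiconcavity at the critical point $\hat y'$, and minimality of $y^{*\prime}$ above $z'$ give
\[
V^{\theta''}(\hat y'')\le V^{\theta''}(y),\qquad V^{\theta'}(y)\le V^{\theta'}(\hat y')+C(z''-z')^2,\qquad V^{\theta'}(y^{*\prime})\le V^{\theta'}(y^{*\prime\prime}).
\]
Combine these with \eqref{eq:tie}, and with \eqref{eq:class} at $(y,y^{*\prime\prime})$. We obtain
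\[
\theta''-\theta'\le C(z''-z')^2+(1-\epsilon)(\theta''-\theta').
\]
Thus $\theta''-\theta'\le C\epsilon^{-1}(z''-z')^2$. Cutting the bounded range of $z$ into $m$ equal parts covers the class by $m$ sets of diameter $O(m^{-2})$.
\end{proof}

\begin{proof}[Proof of $(b)$]
Only density remains.

\emph{Step 1: item 1 has a gap if all critical points of $V$ in $\cK\cap[-R,R]^2$ are nondegenerate.} Let $z=\sup\{t:H(t)>0\}$. Then $H(z)=0$, $\underline F$ is constant near $z$, and $H$ has neither a strict local maximum nor a strict local minimum at $z$.

Let $y\in Y(z)$ be a critical solo point, so that $\partial_{11}V(y)\ge0$. If $D^2V(y)$ were not positive definite, it would be negative on some vector $(s,1)$. Then $H$ would have a strict local maximum at $z$. So each critical solo point is a nondegenerate local minimum of $V$, and is isolated in $Y(z)$. If all solo points were critical, $H$ would have a strict local minimum at $z$. Hence the noncritical solo points form a nonempty compact set. Thus $0$ is isolated in $\Sigma(z)$ and is not its only element.

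\emph{Step 2: a small perturbation makes these critical points nondegenerate.} First add a small multiple of $|t|+\sqrt{1+t^2}-1$ to each $g_i(t)$. Then $g_i'(0-)<0<g_i'(0+)$, and $g_i$ is strongly convex on bounded intervals. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-R-1,R+1]$. For $\ell>0$ and $\theta\in\R^4$ put
\[
f^\theta(x)=\ell\sum_{i=1}^2\chi(x_i)\big(\theta_i\sin(x_i/\ell)+\theta_{i+2}\cos(x_i/\ell)\big),\qquad g^\theta=g+\beta f^\theta-\Gamma f^\theta.
\]
For $\theta$ small, depending on $\ell$, the function $g^\theta$ satisfies our assumptions up to an immaterial additive constant.

Let $\cK'=\{y\in[-R,R]^2:MV-V\ge K_0/2\}$. For small $\theta$, this set contains $\cK^\theta\cap[-R,R]^2$, and its $\rho/4$-neighborhood lies in $\cC^\theta$. Put $f=f^\theta-f^{\theta'}$. By It\^o's formula, the costs of one policy under $g^\theta$ and under $g^{\theta'}$ differ by
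\[
f(x)+\E_x\sum_ne^{-\beta\tau_n}\big(f(\text{state after order }n)-f(\text{state before order }n)\big).
\]
Apply this to the two optimal policies. Then $W=V^\theta-V^{\theta'}-f$ satisfies $\|W\|_\infty\le2N\|f\|_\infty\le C\ell|\theta-\theta'|$. Near $\cK'$ we have $\Gamma W=\beta W$. The interior gradient estimate gives $|\nabla W|\le C\ell|\theta-\theta'|$ on $\cK'$, with $C$ independent of $\ell$. Fix $\ell$ so that $C\ell\le1/4$.

Cover $\cK'$ by four closed sets, on each of which, for each $i$, a specified one of $|\cos(y_i/\ell)|$ and $|\sin(y_i/\ell)|$ is at least $1/2$. On one such set, vary only the two corresponding components of $\theta$. Then $|\nabla f|\ge|\theta-\theta'|/2$, and so $|\nabla V^\theta-\nabla V^{\theta'}|\ge|\theta-\theta'|/4$. If $y$ and $y'$ in this set are critical for $V^\theta$ and $V^{\theta'}$ respectively, it follows that
\[
|\theta-\theta'|\le4|\nabla V^\theta(y')-\nabla V^\theta(y)|\le C|y'-y|.
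\]
So the parameter is a Lipschitz function $\Theta$ of the critical point. Extend $\Theta$ to a Lipschitz map $\R^2\to\R^2$. At almost every degenerate critical point $y$, the first inequality gives $|D\Theta(y)e|\le4|D^2V^{\Theta(y)}(y)e|$ for all $e$. Hence $\det D\Theta(y)=0$. By the area formula, the degenerate critical points correspond to a null set of parameters. Fubini's theorem then shows that Step 1 applies to almost every small $\theta\in\R^4$.
\end{proof}

\begin{proof}[Proof of $(c)$]
Lemma \ref{lem:marg}$(d)$ gives $F(b_2)-\underline F(b_2)\le K_0+K_2-\delta_2$, so $H(b_2)<0$. By \eqref{eq:H}, $H$ has a zero $z<b_2$. All solo points of $Y(z)$ have $\partial_2V<0$, by Lemma \ref{lem:marg}$(c)$. Apply \eqref{eq:crit}.
\end{proof}

\subsection{Any number of items: proof of Theorem \ref{thm:main}}

We prove the following claim.

\emph{If item $i$ has a gap in the two-item problem formed by $i$ and some other item $j$, then its optimal backlog in the $d$-item problem grows like $\sqrt{\log T}$.}

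The theorem follows from this claim. For $(a)$, the triples $(K_0,K_i,K_j)$ for which neither item has a gap form a relatively closed set. It is null by Proposition \ref{prop:gap}$(a)$ and Fubini's theorem. So for almost all setup costs, every pair of items contains one whose backlog grows. Part $(b)$ follows by intersecting finitely many open dense sets, and $(c)$ follows from Proposition \ref{prop:gap}$(c)$.

\emph{Upper bound.} To pass from depth $r/2$ to depth $r$, the process must cross $\lfloor r^2/(4\Lambda)\rfloor$ layers of thickness $2\Lambda/r$. By Lemma \ref{lem:deep}$(a)$, each is crossed without an order with conditional probability at most $1/2$. So Proposition \ref{prop:record}$(a)$ applies, for every item.

\emph{Lower bound.} Let $(i,j)=(1,2)$. Let $U$ be the two-item value function, with a gap at $z$, and take $R$ valid for both problems. We have
\[
U(x_1,x_2)+\sum_{k\ge3}\E_x\int_0^\infty e^{-\beta t}g_k(X_k^+)\dd t\le V(x)\le U(x_1,x_2)+\sum_{k\ge3}\E_x\int_0^\infty e^{-\beta t}g_k(X_k)\dd t.
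\]
For the right inequality, never order the items $k\ge3$. For the left, note that $g_k(Z_k)\ge g_k(X_k^+)$ and that deleting items does not increase a setup cost. Identity \eqref{eq:verif} shows that observing the other items cannot lower the two-item cost below $U$.

Therefore $U_n:=V(\cdot,\cdot,n,\dots,n)-c_n$ converges uniformly to $U$, for suitable constants $c_n$. For $n>R$, Lemma \ref{lem:marg}$(a)$ shows that on this slice $MV$ and $\psi_1$ are computed from $U_n$ by the two-item formulas. In particular $MU_n\to MU$ uniformly.

By Theorem \ref{thm:two}$(a)$ and Step 2 of its proof, a polygonal path in $\{U<MU\}$ joins $(R+1,R+1)$ to $(-R-1,z)$. Let $z_n$ be given by Lemma \ref{lem:stable}. For large $n$, this path, extended to $(-R-1,z_n)$, lies in the slice of $\cC$. Fix such an $n$ and put $x^r=(-r,z_n,n,\dots,n)$ for $r\ge R+1$.

The set $Y_1(x^r)$ does not depend on $r$, and it contains two points at which $\nabla V$ takes different values. For one of them, say $y$, we have $|\nabla V(x^r)-\nabla V(y)|\ge c$. From $V\le\psi_1$, \eqref{eq:super} and $D^2V\ge-CrI$ we get, for $|h|\le1$,
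\[
\psi_1(x^r)-V(x^r)\ge(\nabla V(x^r)-\nabla V(y))\cdot h-Cr|h|^2.
\]
Optimizing over $h$ gives $\psi_1(x^r)-V(x^r)\ge c/r$. Both functions are Lipschitz. By Lemma \ref{lem:deep}$(b)$, a ball of radius $c/r$ about $x^r$ lies in $\cC$.

So from each point of a compact $Q\subset(R,\infty)^d$ there is a path to depth $r+1$, of length at most $r+C$, whose $c/r$-neighborhood lies in $\cC$. Run it at constant speed during $[0,1]$. By the Cameron--Martin formula and Jensen's inequality, $X$ stays within $c/r$ of this path with probability at least
\[
e^{-Cr^2}\,\Prob\Big(\sup_{t\le1}|\sigma B(t)|<c/r\Big)\ge e^{-C'r^2}.
\]
Here $C'$ does not depend on $Q$ once $r$ is large. Proposition \ref{prop:record}$(b)$ completes the proof. \qed

\section{The condition $K_i>\kappa_i$}\label{sec:cond}

Assumption \ref{ass:2} is used only to obtain Lemma \ref{lem:psi}$(b)$ in the layer $b_i<x_i\le0$. It holds whenever the volatility is small. Indeed $\lambda_i^+\ge2\mu_i/a_{ii}$, so $|G_i|\le\Lip(g_i)/\mu_i$ and $\kappa_i\le\Lip(g_i)b_i^2/(2\mu_i)$. Moreover $b_i\to0$ as $a_{ii}\to0$. For piecewise linear costs there is an explicit bound.

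\begin{proposition}
If $g_i(z)=hz^++pz^-$, then $\kappa_i\le h^3a_{ii}^2/(24p^2\mu_i^3)$.
\end{proposition}

\begin{proof}
For $z\le0$ we have $G_i(z)=2\big((p+h)e^{\lambda_i^+z}-p\big)/(a_{ii}\lambda_i^+)$. Hence $|b_i|=\log(1+h/p)/\lambda_i^+\le h/(p\lambda_i^+)$. By convexity, $G_i(z)\le G_i(0)(z-b_i)/|b_i|$ on $[b_i,0]$. Integrating twice gives $\kappa_i\le G_i(0)b_i^2/6$. Now use $G_i(0)=2h/(a_{ii}\lambda_i^+)$ and $\lambda_i^+\ge2\mu_i/a_{ii}$.
\end{proof}

If the variance of demand equals its mean, it suffices that the economic order quantity $\sqrt{2K_i\mu_i/h}$ exceed $h/(\sqrt{12}\,p)$ units. For the piecewise linear data in Example 1 of \citet{XYZ}, with the proportional cost absorbed, the bound is below $0.04$. The setup costs in that example are $4$ and $7$.

\section{Concluding remarks}\label{sec:concl}

With one item and a two-step setup cost, the kink between two kinds of order matters only for low initial levels. With several items it is typically reached from every initial state, and it prevents optimal policies from having must-order levels. For two items, the size of the kink determines exactly how fast the largest backlog grows.

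Our results concern exact optimality in the Brownian model. They use the upward fluctuations of Brownian inventory, and they make no claim about Poisson demand. The corridors are thin, so a can-order policy may still be close to optimal. We do not know whether the possible exceptional item in Theorem \ref{thm:main}$(a)$ or Assumption \ref{ass:2} can be removed. We have not treated the average cost criterion, superlinear backorder costs, or the exact constant for $d\ge3$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}

Using the same orders from different initial states shows that $\DC(\cdot,\phi)$, $V$ and $MV$ are Lipschitz. Clearly $V\le MV$.

For $0\le\varphi\in C_c(\R)$, put $f(z)=\int\varphi(y)e^{-\lambda_i^-(z-y)^+}\dd y$. This function is $C^2$ and nonincreasing, with $0\le f\le\|\varphi\|_1$ and $\Gamma_if-\beta f\le-\frac12a_{ii}\lambda_i^-\varphi$. Orders can only decrease $f(Z_i)$. So It\^o's formula gives, for every policy,
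\[
\E_x\int_0^\infty e^{-\beta t}\varphi(Z_i(t))\dd t\le\frac{2\|\varphi\|_1}{a_{ii}\lambda_i^-}.
\]
Thus the discounted occupation measure of $Z_i$ has a uniformly bounded density. Since $g_i'$ has bounded variation, $\DC(\cdot,\phi)$ is $C^1$ with $D^2\DC\le CI$, uniformly over policies of finite cost. Taking the infimum gives $D^2V\le CI$.

Wait until time $t$, and then use a nearly optimal policy for the closest point of a fine grid. This gives
\[
V(x)\le\E_x\Big[\int_0^te^{-\beta s}g(X(s))\dd s+e^{-\beta t}V(X(t))\Big].
\]
Letting $t\downarrow0$ yields $\Gamma V-\beta V+g\ge0$ in distributions. The nonnegative matrix-valued measure $CI-D^2V$ therefore has trace at most $C(1+|x|)$. So $V\in C^{1,1}_{\rm loc}$, with the stated bounds.

It\^o's formula holds for such functions \citep[Section 2.10]{Krylov}. Since $V\le C(1+g)$, any policy of finite cost has $\liminf_{T\to\infty}\E_xe^{-\beta T}V(Z(T))=0$. Let $Z_n$ be the state just before the $n$th order. Then
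\begin{equation}\label{eq:verif}
\begin{aligned}
\DC(x,\phi)-V(x)={}&\E_x\int_0^\infty e^{-\beta t}(\Gamma V-\beta V+g)(Z(t))\dd t\\
&+\E_x\sum_ne^{-\beta\tau_n}\big(K(\xi_n)+V(Z_n+\xi_n)-V(Z_n)\big).
\end{aligned}
\end{equation}
Both terms are nonnegative, which proves the criterion in $(c)$. The identity remains valid in any filtration for which $B$ is a Brownian motion.

Take a closed ball in $\cC$ with center $x$, and let $\eta$ be the exit time of $X$ from it. Apply \eqref{eq:verif} to an $\epsilon$-optimal policy. The second term gives $\E_x[e^{-\beta\tau_1};\tau_1<\eta]\le C\epsilon$. The first term then gives $\E_x\int_0^\eta e^{-\beta t}(\Gamma V-\beta V+g)(X)\dd t\le C\epsilon$. Hence $\Gamma V-\beta V+g=0$ a.e. in $\cC$, and $V\in C^2(\cC)$ by interior regularity.

The cost $K$ is lower semicontinuous on $\R^d_+\setminus\{0\}$ and is at least $K_0$. Also $V(x)\to\infty$ as any coordinate tends to $+\infty$. So optimal orders exist on $\cO$ and have a Borel selection. Since
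\[
K(\xi+\xi')\le K(\xi)+K(\xi')-K_0,
\]
an optimal order lands in $\cK$. The Lipschitz bound on $MV-V$ gives the distance $\rho$.

Between two optimal orders the process must therefore leave a ball of radius $\rho$. This gives the bound $N$, and shows that the policy described in $(c)$ is admissible. It\^o's formula and $V\ge0$ show that its cost is at most $V(x)$. \qed

\subsection{Proof of Lemma \ref{lem:marg}}

If $\phi$ is optimal for $x$, then $\DC(\cdot,\phi)$ touches $V$ from above at $x$. Hence
\begin{equation}\label{eq:env}
\partial_iV(x)=\E_x\int_0^\infty e^{-\beta t}g_i'(Z_i(t))\dd t.
\end{equation}
Part $(a)$ follows because $Z_i\ge X_i$ and $g_i'$ is nondecreasing. For $(b)$, note that $K(\xi)+V(\cdot+\xi)$ touches $V$ from above at $x$. Also, a positive component of $\xi$ can be varied without changing $K(\xi)$.

For the remaining parts we use the factorization $\Gamma_i-\beta=\frac{a_{ii}}2(\partial-\lambda_i^+)(\partial+\lambda_i^-)$ and the identity $G_i'=\lambda_i^+G_i-2g_i'/a_{ii}$. They show that $q_i\in C^{1,1}$ satisfies $(\beta-\Gamma_i)q_i=g_i'\ind_{\{z>b_i\}}$ a.e.

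$(c)$ Let $\tau$ be the first time at which item $i$ is ordered. By $(b)$, the integral in \eqref{eq:env} may be stopped at $\tau$. It\^o's formula and $q_i\ge0$ then give
\[
\partial_iV(x)\le q_i(x_i)+\E_x\int_0^\tau e^{-\beta t}g_i'(X_i)\ind_{\{X_i\le b_i\}}\dd t.
\]
The integrand is nonpositive. If $x_i\le b_i$, the expectation is strictly negative unless $\tau=0$ almost surely.

$(d)$ Let $\eta$ be the first time at which $X_i$ has fallen by $\epsilon$. Then $\E e^{-\beta\eta}=e^{-\lambda_i^-\epsilon}$, and the factorization gives
\[
\E_x\int_0^\eta e^{-\beta t}g_i'(X_i)\dd t=\int_0^\epsilon e^{-\lambda_i^-v}G_i(x_i-v)\dd v.
\]
From $x$, use the orders of an optimal policy for $x+ue_i$, and add the order $ue_i$ at time $\eta$. By convexity, $g_i(Z_i)-g_i(Z_i+u)\le g_i(X_i)-g_i(X_i+u)$. Hence
\[
V(x)-V(x+ue_i)\le(K_0+K_i)e^{-\lambda_i^-\epsilon}-\int_0^\epsilon e^{-\lambda_i^-v}\int_{x_i-v}^{x_i+u-v}G_i(y)\dd y\dd v.
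\]
For $x_i\ge b_i$ the inner integral is at least $\int_{b_i-v}^{b_i}G_i\ge-\Lip(G_i)v^2/2$. Now use \eqref{eq:delta}.

$(e)$ The function $w_i(z)=g_i(b_i)/\beta+\int_{b_i}^zq_i$ is nondecreasing, and
\[
\Gamma_iw_i-\beta w_i+g_i=(g_i-g_i(b_i))\ind_{\{z<b_i\}}\ge0.
\]
By It\^o's formula, the discounted holding/backorder cost of item $i$ is at least $w_i(x_i)\ge g_i(b_i)/\beta$ under any policy. \qed

\subsection{Proof of Lemma \ref{lem:psi}}

$(a)$ We have $\partial_iV\le0$ below $b_i$, and $\partial_jV>0$ above $R$ for every $j$. So the minimum in \eqref{eq:psi} is attained. If $y$ is a minimizer, then $y+\xi$ is feasible and has additional setup cost at most $K(\xi)-K_0$. Hence $y\in\cK$. Since $\partial_iV(y)=0$, Lemma \ref{lem:marg} gives the bounds on $y$.

Using $y+h$ at $x+h$ gives \eqref{eq:super}. For the last bound, take $y_i=0$ and $y_j=x_j$ for $j\ne i$. The cost of never ordering from $y$ is at most $C+g(y)/\beta$, because $g$ is Lipschitz.

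$(b)$ Any order containing item $i$ has total cost at least $\psi_i(x)$. Let $y\in Y_i(x)$. If $y_i>x_i$, then $y-x$ is such an order, and its total cost equals $\psi_i(x)$. If $y_i\le x_i\le0$, raise only the other items to their levels in $y$. By Lemma \ref{lem:marg}$(c)$ and Assumption \ref{ass:2},
\[
V(x)\le\psi_i(x)-K_i+\int_{y_i}^{x_i}q_i\le\psi_i(x)-K_i+\kappa_i<\psi_i(x).
\]
These observations prove $(b)$.

$(c)$ Since $\partial_iV\le0$ and $V\le\psi_i$ below $b_i$, equality holds at every $x-te_i$. Apply $(b)$ and Lemma \ref{lem:marg}$(b)$,$(c)$. \qed

\subsection{Proof of Lemma \ref{lem:deep}}

Let $x$ be at depth $r$. Let $\tau$ be the first ordering time of an optimal policy, and let $\eta$ be the exit time of $X$ from the ball of radius $\Lambda/r\le1/2$ about $x$. By Lemma \ref{lem:psi}, $g-\beta V\ge g_i-C\ge cr$ on this ball when $r$ is large. By Lemma \ref{lem:basic}$(c)$, $\Gamma V=\beta V-g$ along the path at almost every time before $\tau$. Dynkin's formula for $V$ and for $|\cdot-x|^2$ gives
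\[
cr\,\E[\tau\wedge\eta]\le\Lip(V)\,\Lambda/r,\qquad(\Lambda/r)^2\,\Prob(\eta\le\tau)\le C\,\E[\tau\wedge\eta].
\]
Hence $\Prob(\eta\le\tau)\le C/\Lambda$ and $\Prob(\tau\wedge\eta\ge1)\le C\Lambda/r^2$. Choose $\Lambda$ and then $R$ so that both are at most $1/4$. This proves $(a)$.

In particular, $x$ is within $\Lambda/r$ of $\cO$. So $MV-V\le C/r<K_0$ at depth $r\ge R$, after enlarging $R$. This gives $\cK\subset(-R,\infty)^d$. Optimal orders land in $\cK$, so those placed at depth at least $R$ contain item $i$. Lemma \ref{lem:psi}$(b)$ now gives $(b)$. Comparing $x$ with a nearest point of $\cO$ gives $(c)$. \qed

\end{document}
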